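\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\oV}{\overline{V}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\bl}{\beta_{\mathrm{lin}}}
\newcommand{\bt}{\beta_{\mathrm{tbl}}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Feedback Efficiency for\\ Reinforcement Learning with Active Reward Learning}
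\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns its task from a human should ask few questions. Kong and Yang (2022) showed that, after reward-free exploration of a tabular or linear MDP, $\widetilde O(HD^2/\Delta^2)$ noisy binary answers suffice to find an $\epsilon$-optimal policy. Here $H$ is the horizon, $D$ is the dimension of the class of response models, and $\Delta$ is the noise margin. We give a short, self-contained proof of their theorem. One induction treats both kinds of MDP and does not use optimism of the planner. In the linear case, generalization of the learned reward needs no separate theory: its errors vanish on the data, so ridge regression on them returns zero, and the usual confidence bound then shows that they are small. The proof also removes the assumption of non-negative features and lowers the episode bound from $\widetilde O(A^2H^4d^5D^3/\epsilon^2)$ to $\widetilde O((H+A)^2H^2d^3D/\epsilon^2)$, for $A$ actions and $d$ features. We add one clipping step that the printed linear algorithm omits, and show that the theorem fails without it.
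\end{abstract}

\section{Introduction}

In human-in-the-loop reinforcement learning (RL), a teacher's answers usually cost far more than interaction with the environment. \citet{KY} separate the two costs. Their agent explores without rewards, asks the teacher about a few selected state-action pairs, and plans with the reward it has learned. Their main result (their Theorem~2) bounds the number of episodes, and shows that the number of questions depends neither on the target accuracy nor on the complexity of the transitions.

Their proof has twenty-two lemmas, several of which are delegated to other papers. The tabular and linear cases each have their own optimism lemma, regret decomposition and exploration bound. In the linear case the learned reward must also generalize beyond the data. For this they construct latent states from non-negative features, compare actual and expected visits to these states, apply a supervised learning bound at each one, and prove a coverage bound for all policies.

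This paper proves the theorem with five short lemmas, using only the four textbook facts listed in Section~\ref{sec:prelim}. Our contributions are as follows.
\begin{enumerate}
\item We read the generalization of the reward off the confidence bound that is already needed for the transitions. This removes the latent states, their visit counts, the supervised learning bound and the coverage bound.
\item We control planning error and reward error together, in both models, by one deterministic induction. There is no optimism lemma for the planner and no simulation lemma.
\item We derive both regression bounds from one two-line exponential inequality. We need no self-normalized martingale theorem, empirical Bernstein bound or concentration of visit counts. The eluder dimension is used at a single scale.
\item The resulting theorem is stronger. It allows signed features and needs fewer episodes.
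\end{enumerate}

\subsection{Related Work}

\paragraph{Sample Complexity of Tabular and Linear MDP.}
The device of allowing a relative error of order $1/H$ at each stage comes from \citet{Azar}. Our covering of value functions is that of \citet{Jin}. The determinant argument for summing bonuses is standard; see \citet{APS}.

\paragraph{Unsupervised Exploration for RL.}
Bounding planning errors by a zero-reward exploration value is a known idea \citep{Wang,Kaufmann,Liu,Wu}. Lemma~\ref{lem:compare} is closest to the tabular analyses of \citet{Liu} and \citet{Wu}. Our version also carries the error of a learned reward, and it does not need the estimated transition operator to be monotone. Stepping back one stage to bound a nonlinear function by an elliptical norm is a technique of \citet{Flambe} and \citet{Uehara}. Our observation is that, here, this step is the special case of the ridge confidence bound in which all targets are zero. Other tabular algorithms achieve a better leading power of $H$ \citep{Li,Ridel}.

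\paragraph{Active Learning.}
The problem and the algorithms are due to \citet{KY}, and we know of no other proof of their theorem. Our proof of Theorem~\ref{thm:arl} shortens the confidence-set and pigeonhole arguments of \citet{RVR}, on which theirs also rests. Analyzing least squares through an offset process follows \citet{Liang}. \citet{Zhan} and \citet{WuSun} study related questions for preference feedback, with different algorithms.

\section{Preliminaries}\label{sec:prelim}

\subsection{Episodic Markov Decision Process}

The MDP has a countable state space $\cS$, a set $\cA$ of $A$ actions, horizon $H$, transition kernels $P_h$, rewards $r_h:\cS\times\cA\to\{0,1\}$ and a fixed initial state $s_1$. In the tabular case $S=|\cS|$ is finite. Write $P_hV(s,a)=\sum_{s'}P_h(s'|s,a)V(s')$. A deterministic policy $\pi$ has values
\[
Q_h^\pi=r_h+P_hV_{h+1}^\pi,\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)),\qquad V_{H+1}^\pi=0.
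\]
An optimal policy $\pi^*$ has values $Q_h^*$ and $V_h^*=\max_aQ_h^*(\cdot,a)$. As in \citet[Lemma~9]{KY}, the value of a policy drawn uniformly from a list is the average of the values in the list.

\paragraph{Additional Notations.}
$\Pi_I$ is the projection onto an interval $I$, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_\Lambda^2=x^\top\Lambda x$. For a sequence $\cZ$ of state-action pairs, $\|f\|_\cZ^2=\sum_{z\in\cZ}f(z)^2$, counting repetitions. Inequalities between functions are pointwise, and $\lesssim$ hides an absolute constant.

\paragraph{Standard Facts.} We use the following; see \citet{BLM} and \citet{Vershynin}.
\begin{itemize}
\item[(F1)] \emph{Hoeffding's lemma.} If $\xi$ has mean zero and lies in an interval of length $1$, then $\EE e^{u\xi}\le e^{u^2/8}$ for all $u\in\RR$.
\item[(F2)] \emph{Azuma's inequality.} A sum of $n$ martingale differences with values in $[-B,B]$ exceeds $B\sqrt{2nx}$ with probability at most $e^{-x}$.
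\item[(F3)] \emph{Bernstein's inequality.} The mean $\hat p$ of $n$ independent Bernoulli($p$) variables satisfies $|\hat p-p|\le\sqrt{2px/n}+x/n$ with probability at least $1-2e^{-x}$.
\item[(F4)] A Euclidean ball of radius $B$ in $\RR^m$ contains an $\alpha$-net of size at most $(1+2B/\alpha)^m$.
\end{itemize}

\section{Technical Overview}

\subsection{Phase 1: Unsupervised Exploration}

The exploration value $\oV^k$ is computed by maximizing accumulated bonuses over all actions. It therefore bounds, up to a constant, any error that accumulates no faster than the bonuses. We apply this to the larger of the planner's two errors, $|V^k-V^*|$ and $|V^k-V^{\hat\pi^k}|$. Their sum bounds the suboptimality of the planned policy $\hat\pi^k$, and their signs never matter.

\subsection{Phase 2: Active Reward Learning}

Active learning makes the estimated reward $\hat r$ exactly right on the pool of collected pairs. In a tabular MDP this is enough, because the planner ignores the reward at unvisited pairs.

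In a linear MDP, the pool at stage $h+1$ consists of visited states with uniformly random actions. Imagine regressing the errors $|\hat r_{h+1}-r_{h+1}|$ at these pairs on the features at stage $h$. For each fixed candidate reward, the conditional mean of the error is linear in those features, so the ridge confidence bound applies. Every observed error is zero, and hence so is the estimate. The true conditional mean is therefore at most the confidence radius, and it can be charged to the bonus at stage $h$.

\section{Pool-Based Active Reward Learning}\label{sec:arl}

Fix a stage and drop its index. A query at $z\in\cS\times\cA$ returns a fresh Bernoulli label with mean $f^*(z)$, and the reward is $r=\mathbf 1\{f^*>1/2\}$. The learner knows a class $\cF$ of $[0,1]$-valued functions and a margin $\Delta\in(0,1/2)$.

\begin{assum}[Realizability]\label{as:real}
$f^*\in\cF$.
\end{assum}
\begin{assum}[Bounded Noise]\label{as:margin}
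$|f^*-1/2|>\Delta$ everywhere.
\end{assum}

\begin{defn}[Dimension of $\cF$]
A point $z$ is $\alpha$-independent of a sequence $\cZ$ if some $f,f'\in\cF$ have $\|f-f'\|_\cZ\le\alpha<|f(z)-f'(z)|$. The eluder dimension $\dim_E(\cF,\alpha)$ is the greatest length of a sequence whose terms are, for one $\alpha'\ge\alpha$, each $\alpha'$-independent of the earlier terms. Let $\cC(\cF,\alpha)\subseteq\cF$ be an $\alpha$-cover in the supremum norm. Throughout, $D\ge1$ is a number such that
\begin{equation}\label{eq:D}
\max\{\dim_E(\cF,\alpha),\ \log|\cC(\cF,\alpha)|\}\le D\log(1/\alpha)\qquad(0<\alpha\le1/2).
\end{equation}
\end{defn}

Our $D$ plays the role of $\dim(\cF)$ in \citet{KY}. They define it by a limit superior as $\alpha\to0$, but their proofs use it through \eqref{eq:D}, up to constants. This reading is needed, since the limit is zero for every finite class.

\subsection{Algorithm}

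The input is a finite pool $\cZ$ and a failure probability $\delta$. For absolute constants $C_2\ge3$ and $C_1$, with $C_1$ sufficiently large, set
\[
N=\left\lceil C_1\frac{(D^2+D\log(1/\delta))\log^2(D/\Delta)}{\Delta^2}\right\rceil,\qquad
\beta=C_2\sqrt{\log(1/\delta)+D\log N}.
\]
(The original has $\log^2D$ in place of $\log^2(D/\Delta)$. The $\widetilde O$ in the main theorem hides the difference.)
\begin{enumerate}
\item For $t=1,\dots,N$, with $\cZ_{t-1}=(z_1,\dots,z_{t-1})$, choose $z_t\in\cZ$ to maximize the width
\[
\sup\{|f(z)-f'(z)|:\ f,f'\in\cF,\ \|f-f'\|_{\cZ_{t-1}}\le\beta\}.
\]
\item Query each $z_t$ for a label $Y_t$, and let $\tilde f$ minimize $\sum_t(f(z_t)-Y_t)^2$ over $\cF$.
\item Take $\hat f\in\cC(\cF,\Delta/2)$ within $\Delta/2$ of $\tilde f$, and return $\hat r=\mathbf 1\{\hat f>1/2\}$.
\end{enumerate}
The output lies in the fixed class $\cR=\{\mathbf 1\{f>1/2\}:f\in\cC(\cF,\Delta/2)\}$, and $\log|\cR|\le D\log(2/\Delta)$.

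\subsection{Theoretical Guarantee}

\begin{thm}\label{thm:arl}
Under Assumptions~\ref{as:real} and~\ref{as:margin}, with probability at least $1-\delta$, the output satisfies $\hat r=r$ on all of $\cZ$.
\end{thm}

\paragraph{Proof Sketch}
Least squares gives $\|\tilde f-f^*\|_{\cZ_N}\le\beta$. An error above $\Delta/2$ anywhere in the pool would then force every query to have width above $\Delta/2$. The queries would split into $\lceil4\beta^2/\Delta^2\rceil$ eluder sequences, and there are too many queries for that. Appendix~\ref{app:arl} gives the proof.

\section{Online RL with Active Reward Learning}

\subsection{Linear MDP}

In the linear case we make the following assumption.
\begin{assum}[Linear MDP]\label{as:lin}
$P_h(s'|s,a)=\langle\phi(s,a),\mu_h(s')\rangle$ for a known map $\phi:\cS\times\cA\to\RR^d$ with $\|\phi\|\le1$, and $\|\sum_{s'}g(s')\mu_h(s')\|\le\sqrt d$ for every $g:\cS\to[0,1]$.
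\end{assum}
The norm bounds are the usual normalization \citep{Jin}, on which the original proof also relies. That proof further requires $\phi$ and $\mu_h$ to be non-negative. Ours does not.

\subsection{Exploration Phase}

There are $K$ episodes. Let $z_h^k=(s_h^k,a_h^k)$ be the pair visited at stage $h$ of episode $k$, and let $C$ be a sufficiently large absolute constant.

\paragraph{Linear Case.}
Put $\phi_h^t=\phi(z_h^t)$, $\Lambda_h^k=I+\sum_{t<k}\phi_h^t(\phi_h^t)^\top$, $L=\log\frac{dHK}{\delta\Delta}$ and $\bl=CdH\sqrt{DL}$. Define
\begin{equation}\label{eq:ridge}
\hP_h^kV=\Pi_{[0,H]}\Big\langle\phi,\ (\Lambda_h^k)^{-1}\sum_{t<k}\phi_h^tV(s_{h+1}^t)\Big\rangle,\qquad
\Gamma_h^k=\min\{\bl\|\phi\|_{(\Lambda_h^k)^{-1}},H\},\qquad b_h^k=3\Gamma_h^k.
\end{equation}

\paragraph{Tabular Case.}
Let $N_h^k(z)$ count the visits to $z$ at stage $h$ before episode $k$. Let $\hP_h^k$ be the empirical kernel, taken to be uniform where $N_h^k=0$. With $L=\log\frac{SAHK}{\delta}$, $\bt=CH\sqrt L$ and $1/0=\infty$, define
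\[
\Gamma_h^k=\min\{\bt(N_h^k)^{-1/2},H\},\qquad b_h^k=CH^2S/N_h^k+2\Gamma_h^k.
\]

In both cases $\Gamma_h^k\le b_h^k/2$. Episode $k$ is played greedily with respect to
\[
\oQ_h^k=\Pi_{[0,H-h+1]}\big[\hP_h^k\oV_{h+1}^k+b_h^k\big],\qquad \oV_h^k=\max_a\oQ_h^k(\cdot,a),\qquad\oV_{H+1}^k=0.
\]

\subsection{Reward Learning \& Planning Phase}

For each $h$, the algorithm of Section~\ref{sec:arl} is run with failure probability $\delta/(2H)$ and returns $\hat r_h$. In the tabular case the pool is $\{z_h^k\}_{k\le K}$. In the linear case it is $\{(s_h^k,\tilde a_h^k)\}_{k\le K}$, with independent uniform actions $\tilde a_h^k$. For each $k$, let $\hat\pi^k$ be greedy with respect to
\[
Q_h^k=\Pi_{[0,H-h+1]}\big[\hat r_h+\hP_h^kV_{h+1}^k+\Gamma_h^k\big],\qquad V_h^k=\max_aQ_h^k(\cdot,a),\qquad V_{H+1}^k=0.
\]
The output $\hat\pi$ is drawn uniformly from $\hat\pi^1,\dots,\hat\pi^K$.

\subsection{Theoretical Guarantee}

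\begin{thm}\label{thm:main}
Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, and let Assumptions~\ref{as:real} and~\ref{as:margin} hold at every stage. For a sufficiently large absolute constant $C'$, take
\begin{align*}
K&=\left\lceil C'\,\frac{(H+A)^2H^2d^3D\iota^2}{\epsilon^2}\right\rceil,&\iota&=\log\frac{dDHA}{\epsilon\delta\Delta}&&\text{in the linear case,}\\
K&=\left\lceil C'\Big(\frac{H^4SA\iota}{\epsilon^2}+\frac{H^3S^2A\iota}{\epsilon}\Big)\right\rceil,&\iota&=\log\frac{HSA}{\epsilon\delta}&&\text{in the tabular case.}
\end{align*}
Then $V_1^*(s_1)-V_1^{\hat\pi}(s_1)\le\epsilon$ with probability at least $1-\delta$. The teacher answers $\widetilde O(HD^2/\Delta^2)$ queries, where $\widetilde O$ hides only logarithms of $D$, $H$, $1/\Delta$ and $1/\delta$.
\end{thm}

\begin{remark}[The original bounds]
Both episode bounds of \citet[Theorem~2]{KY} follow. Their tabular bound is ours with $\iota^2$ in the second term. Their linear bound is $O(A^2d^5D^3H^4\iota_0^3/\epsilon^2)$ with $\iota_0=\log\frac{HSA}{\epsilon\delta\Delta}$. Ours is smaller, because $H+A\le2HA$ and $\iota^2\le(\iota_0+\log(dD))^2\lesssim dD\iota_0^2$.
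\end{remark}

\begin{remark}[A necessary correction]\label{rem:clip}
The printed algorithm omits the projection $\Pi_{[0,H]}$ in \eqref{eq:ridge}. Its analysis uses $|(\hP_h^k-P_h)V|\le\Gamma_h^k$ \citep[Lemma~5]{KY}. This can fail, because $\Gamma_h^k$ is capped at $H$ while a ridge prediction can lie far below zero. Appendix~\ref{app:clip} shows that the linear statement itself then fails, even with non-negative features. Clipping before adding the bonus, as in \citet{Zhan}, repairs it. The tabular case needs no such correction.
\end{remark}

\paragraph{Proof Sketch}
Three one-step conditions imply that the suboptimality of $\hat\pi^k$ is at most a multiple of $\oV_1^k(s_1)$. The sum of these exploration values telescopes into the bonuses collected along the trajectories. In each model it then remains to check the conditions and add up the bonuses. Appendix~\ref{app:main} gives the proof.

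\section{Conclusions and Discussions}

The feedback efficiency theorem follows from one comparison of value functions and elementary concentration. The RL part of the proof uses only two properties of the reward learner: it is correct on the pool, and its output lies in a fixed class of logarithmic size $\widetilde O(D)$. Any active learner with these properties can be substituted. We do not know whether the dependence on $A$ in the linear bound is necessary for this algorithm.

\newpage
\appendix

\paragraph{Road map for the appendices}
Appendices~\ref{app:arl} and~\ref{app:main} contain the complete proofs of Theorems~\ref{thm:arl} and~\ref{thm:main}. Appendix~\ref{app:clip} justifies Remark~\ref{rem:clip} and is not used in either proof.

\section{Proof of Theorem 1}\label{app:arl}

The following inequality handles both regressions in this paper.

\begin{lem}\label{lem:offset}
Let $(\cG_t)$ be a filtration and $\Theta$ a finite set. For $\theta\in\Theta$ and $t\le n$, let $g_t^\theta\in\RR$ be $\cG_{t-1}$-measurable, let $Y_t^\theta\in[0,1]$ be $\cG_t$-measurable, and put $\xi_t^\theta=Y_t^\theta-\EE[Y_t^\theta|\cG_{t-1}]$. With probability at least $1-\delta$, for all $\theta\in\Theta$,
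\[
\Phi(\theta):=\sum_{t\le n}\Big(2g_t^\theta\xi_t^\theta-\tfrac12(g_t^\theta)^2\Big)\le\log(|\Theta|/\delta).
\]
\end{lem}
\begin{proof}
Applying (F1) conditionally with $u=2g_t^\theta$ gives $\EE e^{\Phi(\theta)}\le1$. Now use Markov's inequality and a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arl}]
Condition on the pool and the query points, which are chosen before any label is seen. Define $\Phi(f)$ from $g_t^f=(f-f^*)(z_t)$ and the labels $Y_t$. Since $\tilde f$ fits the labels at least as well as $f^*$, we have $\sum_t(g_t^{\tilde f})^2\le2\sum_tg_t^{\tilde f}\xi_t$, that is, $\|\tilde f-f^*\|_{\cZ_N}^2\le2\Phi(\tilde f)$. Each summand of $\Phi$ is $3$-Lipschitz in $g_t\in[-1,1]$, so rounding $\tilde f$ to $\cC(\cF,1/N)$ changes $\Phi$ by at most $3$. By Lemma~\ref{lem:offset}, with probability at least $1-\delta$,
\[
\|\tilde f-f^*\|_{\cZ_N}^2\le2\big(D\log N+\log(1/\delta)+3\big)\le\beta^2.
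\]

On this event, suppose that $|\tilde f-f^*|>\Delta/2$ at some point of the pool. That point has width above $\Delta/2$ in every round, and hence so does $z_t$. Thus there are $f_t,f_t'\in\cF$ with
\[
\|f_t-f_t'\|_{\cZ_{t-1}}\le\beta,\qquad|f_t(z_t)-f_t'(z_t)|>\Delta/2.
\]
Take $m=\lceil4\beta^2/\Delta^2\rceil$ empty lists, and append each $z_t$ in turn to the list $B$ that minimizes $\|f_t-f_t'\|_B$. This minimum is at most $\beta/\sqrt m\le\Delta/2$, so $z_t$ is $(\Delta/2)$-independent of its predecessors in $B$. Hence $N\le mD\log(2/\Delta)$.

To see that this is impossible, put $\ell=\log(1/\delta)$ and $\lambda=\log(D/\Delta)\ge\log2$. Then $\log N\lesssim\log C_1+\lambda+\ell/D$, so $m\lesssim(D+\ell)\lambda\Delta^{-2}\log C_1$. Also $\log(2/\Delta)\le2\lambda$. Thus $mD\log(2/\Delta)\lesssim N(\log C_1)/C_1$, a contradiction for large $C_1$.

Therefore $|\hat f-f^*|\le\Delta$ on the pool, and Assumption~\ref{as:margin} gives $\hat r=r$ there.
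\end{proof}

\section{Proof of Theorem 2}\label{app:main}

The algorithm makes $HN=\widetilde O(HD^2/\Delta^2)$ queries by construction. Let $\mathcal E$ be the event that every $\hat r_h$ equals $r_h$ on its pool. By Theorem~\ref{thm:arl}, $\Pr(\mathcal E)\ge1-\delta/2$.

\subsection{The Argument Common to Both Cases}

Put $\eta=1/(2H)$ and $\err_h(s)=\max_a|\hat r_h-r_h|(s,a)$, with $\err_{H+1}=0$. In each model we will verify the following for some $\sigma>0$ and all $h,k$:
\begin{align}
|(\hP_h^k-P_h)\oV_{h+1}^k|&\le b_h^k/2+\eta P_h\oV_{h+1}^k,\tag{C1}\label{C1}\\
|(\hP_h^k-P_h)V_{h+1}^k|&\le b_h^k/2+\eta P_h|V_{h+1}^k-V_{h+1}^*|,\tag{C2}\label{C2}\\
P_h\err_{h+1}&\le\sigma b_h^k\quad\text{and}\quad\err_1(s_1)=0.\tag{C3}\label{C3}
\end{align}

\begin{lem}[Comparison]\label{lem:compare}
If \eqref{C1}--\eqref{C3} hold, then $V_1^*(s_1)-V_1^{\hat\pi^k}(s_1)\le45(1+\sigma)\oV_1^k(s_1)$ for every $k$.
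\end{lem}
\begin{proof}
Fix $k$ and omit it except in $\hat\pi^k$. Let
\[
G_h=\max\{|V_h-V_h^*|,\ |V_h-V_h^{\hat\pi^k}|\}\le H-h+1.
\]
For $\pi\in\{\pi^*,\hat\pi^k\}$ we have $|V_h-V_h^\pi|\le\max_a|Q_h-Q_h^\pi|$. Indeed, for $\pi^*$ both values are maxima, and for $\hat\pi^k$ both are evaluated at the same action. Since $Q_h^\pi\in[0,H-h+1]$, the projection defining $Q_h$ cannot increase its distance from $Q_h^\pi$. Hence
\[
|Q_h-Q_h^\pi|\le\err_h+\Gamma_h+|(\hP_h-P_h)V_{h+1}|+P_hG_{h+1}.
\]
By \eqref{C2} and $\Gamma_h\le b_h/2$,
\begin{equation}\label{eq:G}
G_h\le\err_h+\max_a\big[b_h+(1+\eta)P_hG_{h+1}\big].
\end{equation}

We claim that $G_h\le\err_h+\kappa_h\oV_h$, where $\kappa_h=3(1+\sigma)\big(\frac{1+\eta}{1-\eta}\big)^{H+1-h}$. Both sides vanish at $H+1$. If the claim holds at $h+1$, then \eqref{C3}, the definition of $\kappa_h$ and \eqref{C1} give, in turn,
\begin{align*}
b_h+(1+\eta)P_hG_{h+1}&\le\big(1+\tfrac32\sigma\big)b_h+(1+\eta)\kappa_{h+1}P_h\oV_{h+1}\\
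&\le\kappa_h\big[b_h/2+(1-\eta)P_h\oV_{h+1}\big]\\
&\le\kappa_h\big[b_h+\hP_h\oV_{h+1}\big].
\end{align*}
Combining this with \eqref{eq:G}, $G_h\le H-h+1$ and $\kappa_h\ge1$ proves the claim at $h$.

The suboptimality of $\hat\pi^k$ is at most $2G_1(s_1)\le2\kappa_1\oV_1(s_1)$. Finally, $2\kappa_1\le6(1+\sigma)(1+2/H)^H\le45(1+\sigma)$.
\end{proof}

\begin{lem}[Telescoping]\label{lem:sum}
Let $W=\sum_{k,h}\min\{H,b_h^k(z_h^k)\}$. Outside an event of probability at most $\delta/4$, condition \eqref{C1} implies
\[
\sum_{k=1}^K\oV_1^k(s_1)\le3W+\sqrt{8H^3K\log(4/\delta)}.
\]
\end{lem}
\begin{proof}
The variables $\zeta_h^k=P_h\oV_{h+1}^k(z_h^k)-\oV_{h+1}^k(s_{h+1}^k)$, taken in order of time, are martingale differences in $[-H,H]$. Exploration is greedy, so \eqref{C1} gives
\[
\oV_h^k(s_h^k)=\oQ_h^k(z_h^k)\le\tfrac32\min\{H,b_h^k(z_h^k)\}+(1+\eta)\big(\oV_{h+1}^k(s_{h+1}^k)+\zeta_h^k\big).
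\]
Iterating, and using $(1+\eta)^H\le2$, we get $\sum_k\oV_1^k(s_1)\le3W+\sum_{k,h}(1+\eta)^h\zeta_h^k$. Apply (F2) to the last sum.
\end{proof}

When \eqref{C1}--\eqref{C3} and the conclusion of Lemma~\ref{lem:sum} hold, averaging Lemma~\ref{lem:compare} over $k$ yields
\begin{equation}\label{eq:master}
V_1^*(s_1)-V_1^{\hat\pi}(s_1)\lesssim(1+\sigma)\,\frac{W+\sqrt{H^3KL}}{K}.
\end{equation}

\subsection{Proof for the Linear Case}

For $h<H$, let $\cY_h$ consist of two kinds of functions $y:\cS\times\cA\to[0,1]$. The first kind is $y=|\rho-r_{h+1}|$ with $\rho\in\cR$. The second kind does not depend on the action:
\[
y(s,\cdot)=\frac1H\max_a\Pi_{[0,H-h]}\Big[\rho(s,a)+\Pi_{[0,H]}\langle w,\phi(s,a)\rangle+c\min\{\|M\phi(s,a)\|,H\}\Big].
\]
Here $\rho\in\cR\cup\{0\}$, $c\in\{1,3\}$, $\|w\|\le HK$, and $M\in\RR^{d\times d}$ has Frobenius norm at most $\bl\sqrt d$. The class $\cY_h$ is deterministic. It contains $|\hat r_{h+1}-r_{h+1}|$. It also contains $V_{h+1}^k/H$ and $\oV_{h+1}^k/H$: take $M=\bl(\Lambda_{h+1}^k)^{-1/2}$, and use $\Lambda_{h+1}^k\succeq I$ for both norm bounds. Write $\bar y(s)=A^{-1}\sum_ay(s,a)$.

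\begin{lem}\label{lem:ridge}
With probability at least $1-\delta/8$, for all $h<H$, $k\le K$ and $y\in\cY_h$, the vector
\[
\hat w=(\Lambda_h^k)^{-1}\sum_{t<k}\phi_h^t\,y(s_{h+1}^t,\tilde a_{h+1}^t)
\qquad\text{satisfies}\qquad
|\langle\hat w,\phi\rangle-P_h\bar y|\le\frac{\bl}{H}\|\phi\|_{(\Lambda_h^k)^{-1}}.
\]
\end{lem}
\begin{proof}
Fix $h,k$ and write $\Lambda=\Lambda_h^k$. By Assumption~\ref{as:lin}, $P_h\bar y=\langle w_y,\phi\rangle$ with $\|w_y\|\le\sqrt d$. The uniform actions are independent of the exploration, so we may draw $\tilde a_{h+1}^t$ immediately after $s_{h+1}^t$. Let $\cG_{t-1}$ be the history up to and including $z_h^t$. Then $Y_t=y(s_{h+1}^t,\tilde a_{h+1}^t)$ has conditional mean $\langle w_y,\phi_h^t\rangle$. Put $\xi_t=Y_t-\langle w_y,\phi_h^t\rangle$ and $X=\sum_{t<k}\phi_h^t\xi_t$. We have $\hat w-w_y=\Lambda^{-1}(X-w_y)$, so
\begin{equation}\label{eq:cs}
|\langle\hat w-w_y,\phi\rangle|\le\big(\|X\|_{\Lambda^{-1}}+\sqrt d\big)\|\phi\|_{\Lambda^{-1}}.
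\end{equation}

For $\|v\|\le K$, define $\Phi(v,y)$ as in Lemma~\ref{lem:offset} with $g_t=\langle v,\phi_h^t\rangle$. Thus $\Phi(v,y)=2\langle v,X\rangle-\frac12v^\top(\Lambda-I)v$. The choice $v=\Lambda^{-1}X$ has norm at most $K$, and shows that $\|X\|_{\Lambda^{-1}}^2\le\sup_{v,y}\Phi(v,y)$.

Moving $v$ by $K^{-2}$, and $y$ by $K^{-2}$ in the supremum norm, changes each summand of $\Phi$ by at most $7/K$. Functions of the second kind are $3$-Lipschitz in each of $w$ and $M$. So by (F4), the pairs $(v,y)$ have a net $\Theta$ of this accuracy with
\[
\log|\Theta|\lesssim\log|\cR|+d^2\log(2dHK\bl)\lesssim d^2DL\log C.
\]
Apply Lemma~\ref{lem:offset} to $\Theta$ with failure probability $\delta/(8HK)$. This gives $\|X\|_{\Lambda^{-1}}^2\lesssim d^2DL\log C$ for all $y$, with an implied constant that does not depend on $C$. For large $C$, the first factor on the right of \eqref{eq:cs} is therefore at most $Cd\sqrt{DL}=\bl/H$. Take a union bound over $h$ and $k$.
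\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in the Linear Case]
Every action occurs among $\tilde a_1^1,\dots,\tilde a_1^K$, except with probability at most $Ae^{-K/A}\le\delta/8$. Intersect this event with $\mathcal E$ and the events of Lemmas~\ref{lem:sum} and~\ref{lem:ridge}. The intersection has probability at least $1-\delta$, and on it $\err_1(s_1)=0$. The other conditions are trivial for $h=H$, so let $h<H$.

For $V\in\{\oV_{h+1}^k,V_{h+1}^k\}$, apply Lemma~\ref{lem:ridge} to $y=V/H$. Since $P_hV\in[0,H]$, projecting the prediction does not increase its error, and makes that error at most $H$. So $|(\hP_h^k-P_h)V|\le\Gamma_h^k$, which gives \eqref{C1} and \eqref{C2}.

Next apply the lemma to $y=|\hat r_{h+1}-r_{h+1}|$. On $\mathcal E$ all targets vanish, so $\hat w=0$. Together with $\bar y\le1$, this gives $P_h\bar y\le\Gamma_h^k/H$. Since $\err_{h+1}\le A\bar y$, condition \eqref{C3} holds with $\sigma=A/H$.

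It remains to bound $W$. Fix $h$ and let $x_k=\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\le1$. From $\det\Lambda_h^{k+1}=(1+x_k)\det\Lambda_h^k$ we obtain
\[
\sum_kx_k\le2\sum_k\log(1+x_k)=2\log\det\Lambda_h^{K+1}\le2d\log(1+K)\le2dL.
\]
By Cauchy--Schwarz, $W\le3H\bl\sqrt{2dKL}$. Now \eqref{eq:master} gives
\[
V_1^*(s_1)-V_1^{\hat\pi}(s_1)\lesssim(H+A)HL\sqrt{d^3D/K}.
\]
For the stated $K$ we have $L\lesssim\iota\log C'$, so the suboptimality is at most $\epsilon$ when $C'$ is large.
\end{proof}

\subsection{Proof for the Tabular Case}

\begin{lem}\label{lem:tab}
Conditions \eqref{C1} and \eqref{C2} hold with probability at least $1-\delta/4$.
\end{lem}
\begin{proof}
For each stage $h$ and pair $z$, draw in advance $K$ independent samples from $p=P_h(\cdot|z)$, to be used at successive visits. Let $\hat p$ be the empirical law of the first $n$ samples, and put $\ell=\log(16SAHK/\delta)\le5L$. Apply (F2) to $\pm V_{h+1}^*$, and (F3) with $x=S+\ell$ to each of the $2^S$ sets $B\subseteq\cS$. With probability at least $1-4SAHKe^{-\ell}=1-\delta/4$, for all $h,z,n,B$,
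\[
|(\hat p-p)V_{h+1}^*|\le H\sqrt{2\ell/n},\qquad
|\hat p(B)-p(B)|\le\eta p(B)+2HS/n+3\sqrt{\ell/n}.
\]
For the second bound we used $\sqrt{2p(B)S/n}\le\eta p(B)+HS/n$, and $\ell/n\le\sqrt{\ell/n}$ when $n\ge\ell$. When $n<\ell$ that bound is trivial.

Let $g:\cS\to[-H,H]$ be arbitrary. Integrating the second bound over the sets $\{g>u\}$ and $\{g<-u\}$, for $0\le u\le H$, gives
\[
|(\hat p-p)g|\le\eta\,p|g|+4H^2S/n+6H\sqrt{\ell/n}.
\]

Now fix $k$ and let $n=N_h^k(z)$. If $\Gamma_h^k(z)=H$, which includes the case $n=0$, both conditions hold at $z$ because $b_h^k(z)/2\ge H$. Otherwise $b_h^k(z)/2\ge4H^2S/n+8H\sqrt{\ell/n}$, provided $C\ge18$. Taking $g=\oV_{h+1}^k$ gives \eqref{C1}. Taking $g=V_{h+1}^k-V_{h+1}^*$ and adding the bound for $V_{h+1}^*$ gives \eqref{C2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in the Tabular Case]
Work on $\mathcal E$ and the events of Lemmas~\ref{lem:sum} and~\ref{lem:tab}, which together have probability at least $1-\delta$. Where $N_h^k>0$ we have $\hat r_h=r_h$. Where $N_h^k=0$ we have $\Gamma_h^k=H$, so $Q_h^k=H-h+1$ whatever the reward. Replacing $\hat r$ by $r$ therefore changes no $Q_h^k$. After this replacement $\err_h=0$, and \eqref{C3} holds with $\sigma=1$.

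A pair visited $m$ times at stage $h$ contributes at most $H+CH^2S(1+\log K)+4\bt\sqrt m$ to $W$. At each stage, the numbers $\sqrt m$ sum to at most $\sqrt{SAK}$. Hence \eqref{eq:master} gives
\[
V_1^*(s_1)-V_1^{\hat\pi}(s_1)\lesssim\sqrt{\frac{H^4SAL}{K}}+\frac{H^3S^2AL}{K}.
\]
Again $L\lesssim\iota\log C'$, so the suboptimality is at most $\epsilon$ when $C'$ is large.
\end{proof}

\section{Why the Correction Is Needed}\label{app:clip}

Delete $\Pi_{[0,H]}$ from \eqref{eq:ridge}, as in the printed algorithm. Set $M=1600$, $k_0=8M^2$ and $q=1/(4k_0)$; notation in this appendix is local. For all large $d$ we construct an instance with non-negative $\phi$ and $\mu_h$ such that, whenever $2k_0\le K\le d^6$, the output has suboptimality at least $q/2$ with probability above $1/2$. The parameters $S,A,H,D,\Delta$ are constants. So for $\epsilon=q/3$ and $\delta=1/2$, a budget of order $d^5$, with or without logarithmic factors, does not suffice.

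\paragraph{The instance.}
Let $H=3$ and $\cA=\{a_0,a_1\}$. The states are $s_1,s_*,o$ and $g_j,g_j',u_j$ for $1\le j\le6$. With distinct coordinate vectors $\mathbf e_0,\mathbf e_1,\mathbf x_j,\mathbf y_j$, set
\[
\phi(s_*,a_1)=\frac{\mathbf e_0}2,\qquad\phi(g_j,\cdot)=\frac{\mathbf e_0+\mathbf y_j}2,\qquad\phi(g_j',\cdot)=\frac{\mathbf x_j+\mathbf y_j}M,\qquad\phi(u_j,\cdot)=\frac{\mathbf x_j}M,
\]
and $\phi=\mathbf e_1$ elsewhere. Let the law $\nu$ give mass $q$ to $s_*$, mass $d^{1-j}/4$ to each of $g_j$ and $g_j'$, and the rest to $o$. Put
\[
\mu_1=\mu_3=\nu(\cdot)\Big(2\mathbf e_0+\mathbf e_1+M\sum_j\mathbf x_j\Big),\qquad\mu_2(o)=2\mathbf e_0+\mathbf e_1,\qquad\mu_2(u_j)=M\mathbf x_j,
\]
and $\mu_2=0$ elsewhere. Assumption~\ref{as:lin} holds for large $d$. The second state has law $\nu$. From there $g_j'$ moves to $u_j$, while $s_*$, $g_j$ and $o$ move to $o$.

The reward is $1$ at $(s_*,a_1)$ and at each $u_j$, and $0$ elsewhere. Take $\cF=\{r\}$, $D=1$ and $\Delta=1/4$, so that $\hat r=r$. A policy that chooses $a_0$ at $s_*$ loses exactly $q$.

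\paragraph{A likely event.}
Extend the second states to an infinite i.i.d.\ sequence. Require that $s_*$ be absent from the first $k_0$ terms. Require also that each of $g_j,g_j'$ occur at least $M^2$ times in the first $k_0d^{j-1}$ terms, and at most $d^2$ times in the first $k_0d^j$ terms. These counts have means $2M^2$ and $2M^2d$. By the inequalities of Chebyshev and Markov, the event has probability at least $3/4-24/M^2-24M^2/d>1/2$.

Let $n_i,n_i'$ count the visits to $g_i,g_i'$ at stage $2$ before episode $k$. On this event, for every $k_0<k\le d^6$ there is a $j$ with $n_j,n_j'\in[M^2,d^2]$.

\paragraph{The good action is never chosen.}
Fix such $k$ and $j$, and suppose that $(s_*,a_1)$ has not yet been played. Let $V\in\{\oV_3^k,V_3^k\}$, so that $0\le V\le1$. Then $V(u_j)=1$. For $V_3^k$ this is due to the reward. For $\oV_3^k$ it holds because $3\bl/\sqrt{M^2+n_j'}\ge1$.

In the stage-$2$ ridge regression for $V$, the coordinate along $\mathbf e_1$ separates and is non-negative. The coordinates $w_0,x_i,y_i$ along $\mathbf e_0,\mathbf x_i,\mathbf y_i$ minimize
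\[
w_0^2+\sum_i\Big[\frac{n_i}4\big(w_0+y_i-2V(o)\big)^2+\frac{n_i'}{M^2}\big(x_i+y_i-MV(u_i)\big)^2+x_i^2+y_i^2\Big].
\]
Eliminating $x_i$ and then $y_i$ leaves $w_0^2+\sum_ic_i(w_0-2V(o)+m_i)^2$ plus a constant, where
\[
\gamma_i=\frac{n_i'}{n_i'+M^2},\qquad m_i=\frac{\gamma_iMV(u_i)}{1+\gamma_i}\ge0,\qquad c_i=\Big(\frac4{n_i}+\frac1{1+\gamma_i}\Big)^{-1}\in[0,2].
\]
Since $c_j\ge1/2$ and $m_j\ge M/3$,
\[
w_0=\frac{\sum_ic_i(2V(o)-m_i)}{1+\sum_ic_i}\le2-\frac M{78}<-18.
\]
The prediction at $(s_*,a_1)$ is thus below $-9$, while $\Gamma_2^k\le3$. Hence $\oQ_2^k(s_*,a_1)=Q_2^k(s_*,a_1)=0$. Both functions are positive at $(s_*,a_0)$, so exploration and planning both choose $a_0$. By induction this holds for all $k_0<k\le K$, and the average suboptimality is at least $q(1-k_0/K)\ge q/2$.

\end{document}
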